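# Block Diagonal Parareal Preconditioner for Parabolic Optimal Control Problems with Time-Dependent Nonsymmetric Operators

Claude

*Autonomous unpublished manuscript*

**Summary.** We analyze the $n$-sweep parareal preconditioner for linear-quadratic parabolic control problems, discretized by backward Euler with uniform fine and coarse steps $\tau$ and $\Delta T$. The elliptic operators are uniformly bounded and coercive, but they may depend on time and need not be symmetric. For $L^2$ tracking without terminal cost, we prove spectral equivalence with constants $(1\pm C\nu\rho^{n-1})^2$, once $C\nu\rho^{n-1}<1$. This holds if the operators are $1/2$-Hölder continuous in time, or if they are symmetric and of bounded variation. The constants $C$ and $\rho<1$ do not depend on the mesh size, the time steps or the final time. The factor $\nu$ is $\sqrt{\Delta T/\tau}$ for the zero initial guess and $1$ for an averaged guess. For general nonsymmetric operators, all sweeps but the last use a symmetrized coarse propagator. The exponent $1/2$ is optimal: for Hölder exponents $0<\alpha<1/2$, no fixed number of sweeps gives a uniform bound. For a symmetric class with such an exponent, we determine the number of sweeps needed with the averaged guess up to an additive constant.

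## 1 Introduction

In this paper, we study a time-parallel preconditioner for the optimal control of parabolic equations whose elliptic operator varies in time and may be nonsymmetric. Discretization leads to a symmetric indefinite system with leading block $EK^{-1}E^T$, where $E$ is the time stepping matrix and $K$ is the tracking weight. Schaerer, Mathew and Sarkis [14] precondition this block by replacing $E^{-1}$ with $E_n^{-1}$, the result of $n$ sweeps of the parareal algorithm [9]. Their Theorem 1 shows that $E_n^{-T}KE_n^{-1}$ and $E^{-T}KE^{-1}$ are spectrally equivalent, with upper constant about $1+2(0.2984^n\,t_f/\tau)^{1/2}$. The proof diagonalizes a symmetric operator that is constant in time, and it uses the scalar estimates of Gander and Vandewalle; see [5]. This approach is developed further in [10, 3].

Tight norm bounds for parareal with time-independent propagators are given in [15, 16]. They include the factor of order $\sqrt{\Delta T/\tau}$ that appears when the error is measured at all fine time levels. For time-dependent propagators, [16] expresses the norm of the iteration as a singular value of a block bidiagonal matrix, which remains to be estimated. Operators of the form $a(t)A$ are analyzed in [7], variable diffusion coefficients are tested numerically in [13], and semilinear equations with a constant symmetric principal part are treated in [8]. A different time-parallel preconditioner, which is robust in the energy norm for symmetric time-dependent operators, is given in [11]. We know of no earlier uniform $L^2$ spectral equivalence for parareal with noncommuting time-dependent operators.

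We prove such an equivalence and find the time regularity that it requires. The proof replaces diagonalization by two energy estimates. The first shows that parareal, with a suitable symmetric coarse propagator, contracts in a weak norm without any continuity in time. The second shows that one standard sweep maps this weak norm into $L^2$, at the price of the oscillation of the operator over a coarse step divided by $\sqrt{\Delta T}$. A lower bound shows that this price cannot be avoided. Our hypotheses resemble those for maximal $L^2$ regularity of nonautonomous equations, and the commutator argument below adapts a standard device of that theory. Maximal regularity holds for Hölder exponents above $1/2$ [6] and for symmetric forms of bounded variation [2], but it fails at the exponent $1/2$ [4, 12]. Our estimate holds at this endpoint.

In § 2, we state the problem and the hypotheses. In § 3, we define the preconditioner and prove the spectral equivalence. In § 4, a model problem shows that the estimate is sharp.

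## 2 The parabolic optimal control problem

We start from a finite element discretization in space, written in an $L^2$-orthonormal basis. The Euclidean product $(\cdot,\cdot)$ and norm $\|\cdot\|$ then represent those of $L^2(\Omega)$. For a symmetric positive definite matrix $X$, we write $\|x\|_X^2=(x,Xx)$. The problem is to minimize

$$\frac12\int_0^{t_f}\big(\|y-y_*\|_Q^2+\|u\|_R^2\big)\,dt+\frac s2\|y(t_f)-y_*(t_f)\|^2$$

subject to $\dot y+A(t)y=Bu$ and $y(0)=y_0$. The sign of $A$ is opposite to that in [14].

Divide $[0,t_f]$ into $\hat k$ coarse steps of length $\Delta T$, each made of $m\ge2$ fine steps of length $\tau$. Put $\hat l=m\hat k$ and $A_l=A(l\tau)$. The backward Euler matrix is

$$(E\mathbf z)_l=(I+\tau A_l)z_l-z_{l-1},\qquad 1\le l\le\hat l,\qquad z_0=0 .$$

As in [14], the optimality conditions reduce to a system with the following matrix and preconditioner:

$$\mathcal A=\begin{bmatrix}EK^{-1}E^T&N\\N^T&-G\end{bmatrix},\qquad \mathcal P^{-1}=\operatorname{diag}\big(E_n^{-T}KE_n^{-1},\,G^{-1}\big).$$

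Here $N$ is the discrete control operator and $G$ is the symmetric positive definite control weight. With $\|\mathbf z\|_\tau^2=\tau\sum_l\|z_l\|^2$, we assume that the symmetric matrix $K$ satisfies

$$q_0\|\mathbf z\|_\tau^2\le(\mathbf z,K\mathbf z)\le q_1\|\mathbf z\|_\tau^2+s\|z_{\hat l}\|^2,\qquad q_0>0,\quad s\ge0. \tag{1}$$

This covers lumped and piecewise linear mass matrices in time.

Let $I_k=\{(k-1)m+1,\dots,km\}$ for $1\le k\le\hat k$, and let $I_0=\emptyset$. With $S_l=(A_l+A_l^T)/2$, we assume that there are $\lambda_0>0$ and $\mu,\kappa\ge1$ such that

$$S_l\ge\lambda_0I,\qquad |(A_lx,y)|\le\mu\|x\|_{S_l}\|y\|_{S_l},\qquad S_l\le\kappa S_{l'}\quad(l,l'\in I_{k-1}\cup I_k). \tag{2}$$

When the $A_l$ are symmetric, we take $\mu=1$. Define

$$M_k=\tau\sum_{l\in I_k}A_l,\qquad H_k=\tau\sum_{l\in I_k}S_l .$$

The *oscillation* $\omega_k$ is the least number such that

$$\Delta T\,|((A_l-A_{l'})x,y)|\le\omega_k\|x\|_{H_k}\|y\|_{H_k}\qquad(l,l'\in I_{k-1}\cup I_k). \tag{3}$$

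Put $\omega=\max_k\omega_k$ and $V=\sum_k\omega_k$. Let $\omega'\le\omega$ be defined like $\omega$, but with $l,l'\in I_k$ only. Time regularity enters the main estimate through

$$\Lambda=\omega\sqrt{t_*/\Delta T},\qquad t_*=\min\{t_f,1/\lambda_0\}. \tag{4}$$

*If the $A_l$ are symmetric, $\Lambda$ may be replaced throughout by $Ve^{V/2}$.*

Suppose that $A(t)$ is a conforming discretization of a bilinear form with coercivity constant $a_0$ and continuity constant $a_1$. Then one may take $\mu=\kappa=a_1/a_0$, and $\lambda_0$ is independent of the mesh size $h$. If the form is $\alpha$-Hölder continuous in time with constant $L$, then $\omega\le(L/a_0)(2\Delta T)^\alpha$. If it has total variation $L$, then $V\le2L/a_0$. Hence $\Lambda$ is bounded independently of $h,\tau,\Delta T,t_f$ when $\alpha=1/2$, and also for symmetric forms of given total variation.

## 3 Parareal preconditioner for $EK^{-1}E^T$

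We first define the approximation $E_n^{-1}\mathbf v$ of $\mathbf z=E^{-1}\mathbf v$. Let $\Phi_l=(I+\tau A_l)^{-1}$, so that $\|\Phi_l\|\le1$. The *local solve* on $I_k$ with initial value $Z$ is the recursion $z_l=\Phi_l(z_{l-1}+v_l)$ started from $Z$. Its final value is denoted by $\mathcal F_k(Z,\mathbf v)$, and we write $\mathcal F_kZ=\mathcal F_k(Z,0)$. We use two coarse propagators,

$$\mathcal G_k=(I+M_k)^{-1},\qquad \tilde{\mathcal G}_k=(I+\mu^2H_k)^{-1}.$$

A rescaled coarse operator is also used in [7]. The $i$th sweep, with $\Gamma_k=\mathcal G_k$ or $\Gamma_k=\tilde{\mathcal G}_k$, is

$$Z_k^i=\Gamma_kZ_{k-1}^i+\mathcal F_k(Z_{k-1}^{i-1},\mathbf v)-\Gamma_kZ_{k-1}^{i-1},\qquad Z_0^i=0 .$$

On $I_k$, the vector $E_n^{-1}\mathbf v$ is the local solve with initial value $Z_{k-1}^n$.

The *plain* method uses $\mathcal G_k$ in all sweeps. The *damped* method uses $\tilde{\mathcal G}_k$ in the first $n-1$ sweeps and $\mathcal G_k$ in the last. They coincide for symmetric $A_l$. Either method can use one of two initial guesses, both with $Z_0^0=0$.

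* The *zero start* is $Z_k^0=0$. We then set $\nu=\sqrt m$.
* The *averaged start* is $Z_k^0=\mathcal F_k(0,\tilde{\mathbf v})$, where $\tilde v_l=\frac{j-1}{m}v_l$ for $l=(k-1)m+j\in I_k$. We then set $\nu=1$. It costs one more parallel local solve.

The plain method with the zero start is the preconditioner of [14].

The errors $e_k^i=z_{km}-Z_k^i$ satisfy $\mathbf e^i=\mathcal T\mathbf e^{i-1}$ or $\mathbf e^i=\tilde{\mathcal T}\mathbf e^{i-1}$, according to the choice of $\Gamma_k$. Both operators map $\mathbf x$ to the solution $\mathbf e$ of

$$e_k=\Gamma_ke_{k-1}+(\mathcal F_k-\Gamma_k)x_{k-1},\qquad e_0=0 .$$

Set $D_k=I-\tilde{\mathcal G}_k$, so that $D_k^{-1}=I+\mu^{-2}H_k^{-1}$. For coarse vectors with $x_0=0$, define

$$|\mathbf x|^2=\sum_{k=1}^{\hat k}\|x_k\|^2,\qquad |\mathbf x|_D^2=\sum_{k=1}^{\hat k}\|x_{k-1}\|_{D_k}^2\le|\mathbf x|^2 .$$

*Remark 1.* Both starts satisfy

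$$\Delta T\,|\mathbf e^0|^2\le\nu^2\|\mathbf z\|_\tau^2. \tag{5}$$

For the zero start this is immediate, since $e_k^0=z_{km}$. For the averaged start, take $l\in I_k$ and write

$$z_{km}=\Phi_{km}\cdots\Phi_{l+1}z_l+\sum_{i=l+1}^{km}\Phi_{km}\cdots\Phi_iv_i .$$

Averaging over $l\in I_k$ gives

$$e_k^0=\frac1m\sum_{l\in I_k}\Phi_{km}\cdots\Phi_{l+1}z_l, \tag{6}$$

and (5) follows by convexity. Thus a point value is replaced by a local mean, as in Clément's interpolation [1].

*Remark 2.* Fix $k$, drop this index, and number the steps in $I_k$ by $j=1,\dots,m$. For a vector $x$, let

$$\xi_0=x,\qquad \xi_j=\Phi_j\xi_{j-1},\qquad J=\tau\sum_{j=1}^m\|\xi_j\|_{S_j}^2 .$$

Then, for $0\le i\le j\le m$,

$$\|\xi_j\|\le\|\xi_i\|,\quad \|x\|^2-\|\xi_m\|^2\ge2J,\quad \|\xi_i-\xi_j\|_{H^{-1}}\le\mu\sqrt J,\quad \frac1m\sum_{j=1}^m\|\xi_j\|_H^2\le\kappa J. \tag{7}$$

The first two bounds follow by testing $\xi_{j-1}-\xi_j=\tau A_j\xi_j$ with $\xi_j$. The third follows from

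$$|(\xi_i-\xi_j,y)|\le\mu\tau\sum_l\|\xi_l\|_{S_l}\|y\|_{S_l}\le\mu\sqrt J\,\|y\|_H .$$

The fourth follows from $H\le\kappa\Delta T\,S_j$. Averaging (3) over $l'$ also gives

$$|((\tau A_j-M/m)x,y)|\le\frac{\min\{\omega',\omega_k\}}m\,\|x\|_H\|y\|_H. \tag{8}$$

The convergence factors that we need are

$$\bar\rho=\Big(1-\frac1{1+(1+\mu\sqrt\kappa)^2}\Big)^{1/2},\qquad \rho_m=\max_{\sigma>0}\psi_m(\sigma),\qquad \psi_m(\sigma)=\frac{1-(1+\sigma)(1+\sigma/m)^{-m}}{\sigma}.$$

We have $0\le\psi_m(\sigma)\le(1-(1+\sigma)e^{-\sigma})/\sigma$. The supremum of the right side is the constant $0.2984\ldots$ of [5]. Since $\psi_m(2)\ge1/8$, it follows that $1/8\le\rho_m<0.2985$.

The first lemma gives contraction in $|\cdot|_D$ with no continuity in time.

**Lemma 1.** *In the notation of Remark 2, $J\le\|x\|_D^2$. Moreover, $|\tilde{\mathcal T}\mathbf x|_D\le\bar\rho\,|\mathbf x|_D$. If the $A_l$ are symmetric, then also $|\mathcal T\mathbf x|_D\le(\rho_m+\sqrt\kappa\,\omega')|\mathbf x|_D$.*

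*Proof.* Let $d=x-\xi_m$ and $\mathcal E=\|x\|^2-\|\xi_m\|^2-J$. By (7), $\mathcal E\ge J$. Since $(\mathcal F-\tilde{\mathcal G})x=Dx-d$ and $2(x,d)-\|d\|^2=\mathcal E+J$, we obtain

$$\|(\mathcal F-\tilde{\mathcal G})x\|_{D^{-1}}^2=\|x\|_D^2-2(x,d)+\|d\|^2+\mu^{-2}\|d\|_{H^{-1}}^2\le\|x\|_D^2-\mathcal E .$$

In particular, $J\le\mathcal E\le\|x\|_D^2$.

To bound $\mathcal E$ from below, choose $j\ge1$ with $\|\xi_j\|_H^2\le\kappa J$. Then

$$\|x-\xi_j\|^2=\|x\|^2-\|\xi_j\|^2-2(x-\xi_j,\xi_j)\le\mathcal E+J+2\mu\sqrt\kappa\,J .$$

Since $\|x\|_D^2=\min_y(\|x-y\|^2+\mu^2\|y\|_H^2)$, the choice $y=\xi_j$ gives

$$\|x\|_D^2\le(2+2\mu\sqrt\kappa+\mu^2\kappa)\,\mathcal E .$$

Consequently $\|(\mathcal F-\tilde{\mathcal G})x\|_{D^{-1}}\le\bar\rho\,\|x\|_D$.

Next let $e_k=\tilde{\mathcal G}_ke_{k-1}+g_k$, with $e_0=0$ and arbitrary $g_k$. In each eigendirection of $D_k$, the right side is a convex combination of $e_{k-1}$ and $D_k^{-1}g_k$. Therefore

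$$\|e_k\|^2\le\|e_{k-1}\|^2-\|e_{k-1}\|_{D_k}^2+\|g_k\|_{D_k^{-1}}^2 .$$

Summation gives

$$|\mathbf e|_D^2\le\sum_k\|g_k\|_{D_k^{-1}}^2. \tag{9}$$

Taking $g_k=(\mathcal F_k-\tilde{\mathcal G}_k)x_{k-1}$ proves the bound on $\tilde{\mathcal T}$.

Finally, let the $A_l$ be symmetric, so that $M=H$ and $\tilde{\mathcal G}=\mathcal G$. Put $\Phi^\circ=(I+H/m)^{-1}$ and $\mathcal F^\circ=(\Phi^\circ)^m$. Then $D^{-1/2}(\mathcal F^\circ-\mathcal G)D^{-1/2}=-\psi_m(H)$, which has norm at most $\rho_m$. From $\xi_j=\Phi^\circ(\xi_{j-1}-(\tau A_j-H/m)\xi_j)$ we get

$$((\mathcal F-\mathcal F^\circ)x,y)=-\sum_{j=1}^m\big((\tau A_j-H/m)\xi_j,\pi_j\big),\qquad \pi_j=(\Phi^\circ)^{m+1-j}y. \tag{10}$$

The inequality $J\le\|x\|_D^2$, applied to the constant operator $H/\Delta T$, gives $\frac1m\sum_j\|\pi_j\|_H^2\le\|y\|_D^2$. By (7), (8) and the Cauchy–Schwarz inequality,

$$\|(\mathcal F-\mathcal F^\circ)x\|_{D^{-1}}\le\sqrt\kappa\,\omega'\|x\|_D. \tag{11}$$

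The last assertion now follows from (9). ∎

On modes of $H_k$ with eigenvalue of order $\Delta T$, the norm $\|\cdot\|_{D_k}$ is weaker than $\|\cdot\|$ by a factor of order $\sqrt{\Delta T}$. The next lemma recovers this factor with one sweep.

**Lemma 2.** *For every $\mathbf x$, we have $|\mathcal T\mathbf x|\le\mu\sqrt\kappa\,(3+2\Lambda)\,|\mathbf x|_D$.*

*Proof.* Define $(\mathcal L\mathbf w)_k=(I+M_k)w_k-w_{k-1}$, with $w_0=0$. Suppose that $\mathcal L\mathbf w=\mathbf f$. Testing with $w_k$ and summing gives, for every $i$,

$$\|w_i\|^2+\sum_{k\le i}\big(\|w_k-w_{k-1}\|^2+\|w_k\|_{H_k}^2\big)\le\sum_k\|f_k\|_{H_k^{-1}}^2. \tag{12}$$

Since $\hat k=t_f/\Delta T$ and $H_k\ge\lambda_0\Delta T\,I$, this implies

$$|\mathcal L^{-1}\mathbf f|^2\le\frac{t_*}{\Delta T}\sum_k\|f_k\|_{H_k^{-1}}^2. \tag{13}$$

*Step 1: the equation for $\mathbf e=\mathcal T\mathbf x$.* Apply Remark 2 on $I_k$ with initial value $x_{k-1}$, and write $J_k$ for $J$. By Lemma 1, $X:=(\sum_kJ_k)^{1/2}\le|\mathbf x|_D$. Since $\xi_m-x_{k-1}=-\tau\sum_jA_j\xi_j$, we have

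$$(\mathcal L\mathbf e)_k=(I+M_k)\xi_m-x_{k-1}=M_kp_k+r_k, \tag{14}$$

where

$$p_k=\frac1m\sum_{j=1}^m(\xi_m-\xi_j),\qquad r_k=\sum_{j=1}^m(M_k/m-\tau A_j)\xi_j .$$

By (7),

$$\|\xi_m-\xi_j\|^2=\|\xi_m\|^2-\|\xi_j\|^2-2(\xi_m-\xi_j,\xi_j)\le2\mu\sqrt{J_k}\,\|\xi_j\|_{H_k}.$$

Together with (7) and (8), this yields

$$\|p_k\|^2\le2\mu\sqrt\kappa\,J_k,\qquad \|p_k\|_{H_k^{-1}}\le\mu\sqrt{J_k},\qquad \|r_k\|_{H_k^{-1}}\le\omega_k\sqrt{\kappa J_k}. \tag{15}$$

*Step 2: commuting $M_k$ with $\mathcal L$.* Let $\mathbf w=\mathcal L^{-1}\mathbf p$, and set $b_0=0$ and

$$b_k=M_kw_k=p_k-(w_k-w_{k-1}).$$

By (12) and (15),

$$|\mathbf b|\le\big((2\mu\sqrt\kappa)^{1/2}+\mu\big)X\le3\mu\sqrt\kappa\,X,\qquad \sum_k\|w_k\|_{H_k}^2\le\mu^2X^2 .$$

Because $M_k$ commutes with $I+M_k$,

$$(\mathcal L\mathbf b)_k=M_kp_k+(M_k-M_{k-1})w_{k-1}.$$

Here and below, terms containing $w_0$ are zero. Hence $\mathcal L(\mathbf e-\mathbf b)=\mathbf f$, with $f_k=r_k-(M_k-M_{k-1})w_{k-1}$. By (3),

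$$|((M_k-M_{k-1})x,y)|\le\omega_k\|x\|_{H_k}\|y\|_{H_k},$$

and by (2), $H_k\le\kappa H_{k-1}$. Therefore

$$\|f_k\|_{H_k^{-1}}\le\sqrt\kappa\,\omega_k\phi_k,\qquad \phi_k=\sqrt{J_k}+\|w_{k-1}\|_{H_{k-1}},\qquad \sum_k\phi_k^2\le4\mu^2X^2. \tag{16}$$

Now (13) gives $|\mathbf e-\mathbf b|\le2\mu\sqrt\kappa\,\Lambda X$. This proves the lemma with $\Lambda$ as in (4).

*Step 3: symmetric operators.* Here $M_k=H_k$. Let $\mathbf g$ have a single nonzero block $g_i$, and let $\mathbf y=\mathcal L^{-1}\mathbf g$. Testing with $H_k^{-1}y_k$ gives

$$\|y_k\|_{H_k^{-1}}^2+2\|y_k\|^2\le\|y_{k-1}+g_k\|_{H_k^{-1}}^2 .$$

Since $H_{k-1}\le(1+\omega_k)H_k$, we have $H_k^{-1}\le(1+\omega_k)H_{k-1}^{-1}$. Thus the quantity $\|y_k\|_{H_k^{-1}}^2+2\sum_{j\le k}\|y_j\|^2$ is at most $\|g_i\|_{H_i^{-1}}^2$ for $k=i$, and it grows by a factor of at most $1+\omega_k$ at each later step. It follows that $|\mathbf y|\le e^{V/2}\|g_i\|_{H_i^{-1}}$. By superposition and (16),

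$$|\mathbf e-\mathbf b|\le e^{V/2}\sqrt\kappa\sum_k\omega_k\phi_k\le2\sqrt\kappa\,Ve^{V/2}X .$$

This proves the lemma with $Ve^{V/2}$ in place of $\Lambda$. ∎

Damping is unnecessary for small $\omega$ and $\Delta T$ if the skew part has lower order, in the sense that

$$|((A_l-S_l)x,y)|\le\beta\|x\|_{S_l}\|y\|. \tag{17}$$

This holds for convection–diffusion with Dirichlet conditions when the velocity and its divergence are bounded. We mark with $\circ$ the objects belonging to the problem in which each $A_l$, $l\in I_k$, is replaced by $H_k/\Delta T$. In particular, $D_k^\circ=I-(I+H_k)^{-1}$ and $D_k^\circ\le D_k\le\mu^2D_k^\circ$.

**Lemma 3.** *If (17) holds, then $|\mathcal T\mathbf x|_{D^\circ}\le\rho\,|\mathbf x|_{D^\circ}$ with*

$$\rho=\rho_m+c\big(\omega+\beta\sqrt{\Delta T}+\beta\omega\sqrt{t_*}\big), \tag{18}$$

*where $c$ depends only on $\mu$ and $\kappa$.*

*Proof.* Let $\mathbf e=\mathcal T\mathbf x$ and $\mathbf e^\circ=\mathcal T^\circ\mathbf x$. Lemma 1 gives $|\mathbf e^\circ|_{D^\circ}\le\rho_m|\mathbf x|_{D^\circ}$. Applying (14) to both problems, with $r_k^\circ=0$, we find

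$$(\mathcal L^\circ(\mathbf e-\mathbf e^\circ))_k=H_k(p_k-p_k^\circ)+(M_k-H_k)(p_k-e_k)+r_k=:f_k .$$

Use (9) for the $\circ$-problem, with $g_k=(I+H_k)^{-1}f_k$. Its right side is $\sum_k(f_k,H_k^{-1}(I+H_k)^{-1}f_k)$. By skew-symmetry and (17), $\|(M_k-H_k)y\|_{H_k^{-1}}\le\beta\sqrt{\Delta T}\,\|y\|$. Hence, by (15),

$$|\mathbf e-\mathbf e^\circ|_{D^\circ}\le|\mathbf p-\mathbf p^\circ|+\beta\sqrt{\Delta T}\,(|\mathbf p|+|\mathbf e|)+\omega\sqrt\kappa\,X. \tag{19}$$

On one coarse interval, the differences $d_j=\xi_j-\xi_j^\circ$ satisfy $d_0=0$ and

$$(I+H/m)d_j=d_{j-1}-(\tau S_j-H/m)\xi_j-\tau(A_j-S_j)\xi_j .$$

The matrix $\tau S_j-H/m$ is the symmetric part of the matrix in (8), so it obeys the same bound. Test with $d_j$, use Young's inequality, and sum. For $d_*=\max_j\|d_j\|$, this gives

$$\tfrac12d_*^2\le\tfrac14\omega^2\kappa J+\beta\sqrt{\Delta T\,J}\,d_* .$$

Thus $\|p_k-p_k^\circ\|\le2d_*\le2(\omega\sqrt\kappa+2\beta\sqrt{\Delta T})\sqrt{J_k}$. Insert this bound, (15) and Lemma 2 into (19), and use $X\le|\mathbf x|_D\le\mu|\mathbf x|_{D^\circ}$. ∎

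We can now compare $E_n^{-T}KE_n^{-1}$ with $E^{-T}KE^{-1}$.

**Theorem 1.** *Assume (1) and (2), let $n\ge1$, and use either start. Choose the method and $\rho$ in one of the following ways:*

*(a) the damped method, with $\rho=\bar\rho<1$;*

*(b) the plain method, with $\rho=\min\{\bar\rho,\ \rho_m+\sqrt\kappa\,\omega'\}$, if the $A_l$ are symmetric;*

*(c) the plain method, with $\rho$ given by (18), if (17) holds.*

*Then, for all $\mathbf v$,*

$$\gamma_{\min}\,(\mathbf v,E^{-T}KE^{-1}\mathbf v)\le(\mathbf v,E_n^{-T}KE_n^{-1}\mathbf v)\le\gamma_{\max}\,(\mathbf v,E^{-T}KE^{-1}\mathbf v), \tag{20}$$

*where $\gamma_{\max}=(1+\delta_n)^2$, $\gamma_{\min}=(\max\{1-\delta_n,0\})^2$, and*

$$\delta_n=\nu\,\chi\,\mu^2\sqrt\kappa\,(3+2\Lambda)\,\rho^{\,n-1},\qquad \chi=\Big(\frac{q_1+s/\Delta T}{q_0}\Big)^{1/2}.$$

*Proof.* In cases (a) and (b), Lemma 1 gives $|\mathbf e^{n-1}|_D\le\rho^{n-1}|\mathbf e^0|$. In case (c), Lemma 3 gives the same bound with an extra factor $\mu$. The last sweep always uses $\mathcal G_k$, so Lemma 2 yields

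$$|\mathbf e^n|\le\mu^2\sqrt\kappa\,(3+2\Lambda)\,\rho^{n-1}|\mathbf e^0| .$$

Let $\mathbf z=E^{-1}\mathbf v$. For $l\in I_k$,

$$(\mathbf z-E_n^{-1}\mathbf v)_l=\Phi_l\cdots\Phi_{(k-1)m+1}\,e_{k-1}^n, \tag{21}$$

and this vector has norm at most $\|e_{k-1}^n\|$. By (1) and (5),

$$\|\mathbf z-E_n^{-1}\mathbf v\|_K^2\le(q_1\Delta T+s)\,|\mathbf e^n|^2\le\delta_n^2\,q_0\|\mathbf z\|_\tau^2\le\delta_n^2\|\mathbf z\|_K^2 .$$

The triangle inequality gives (20). ∎

*Remark 3.* Take $s=0$ and the averaged start. For $1/2$-Hölder forms, and for symmetric forms of bounded variation, (a) and (b) give $\delta_n\le C\bar\rho^{\,n-1}$. Both constants are independent of $h,\tau,\Delta T,t_f$, so a fixed number of sweeps suffices. For $1/2$-Hölder forms, (b) and (c) give $\rho\le0.2985+O(\sqrt{\Delta T})$. In (b), jumps located at the coarse points leave $\rho\le\rho_m$ if $A$ is otherwise constant.

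Without any time regularity we still have $\omega\le2\mu\kappa$, so $O(\log(2+t_*/\Delta T))$ sweeps suffice in (a) and (b). The zero start and a terminal cost add $O(\log m)$ and $O(\log(1+s/(q_0\Delta T)))$ sweeps to these counts.

*Remark 4.* In the setting of [14], $A$ is symmetric and constant. On each eigenvector of $A$, the norm $\|\cdot\|_{D_k}$ is then a fixed multiple of $\|\cdot\|$. Lemma 1, (5) and (21) give (20) with $\delta_n=\nu\chi\rho_m^n$. For $K=\tau I$, the quantity $(0.2984^n\,t_f/\tau)^{1/2}$ of [14] is therefore replaced by $\sqrt m\,\rho_m^n$ for the zero start, in agreement with [15, 16], and by $\rho_m^n$ for the averaged start.

*Remark 5.* Let $\delta_n<1$ and $Y=K^{1/2}E^{-1}NG^{-1/2}$. With exact solves, $\mathcal P^{-1}\mathcal A$ is similar to $\left[\begin{smallmatrix}I&Y\\Y^T&-I\end{smallmatrix}\right]$, whose square is $\operatorname{diag}(I+YY^T,\,I+Y^TY)$. By (20) and Ostrowski's theorem on congruent matrices, the eigenvalues with parareal solves have moduli in

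$$\big[\gamma_{\min},\ \gamma_{\max}(1+\|Y\|^2)^{1/2}\big].$$

The usual MINRES bound thus differs from the one for exact solves only through $\gamma_{\max}/\gamma_{\min}$. We do not improve the dependence of $\|Y\|$ on the regularization.

## 4 A model problem

We test the sharpness of Theorem 1 analytically, on a family of symmetric systems of order two. Let $t_f=1$ and $K=\tau I$, and let $\sigma_*$ be a maximizer of $\psi_m$. Since $\psi_m(\sigma)\le\min\{\sigma/2,1/\sigma\}$ and $\rho_m\ge1/8$, we have $\sigma_*\in[1/4,8]$. For $0<\varepsilon\le1/2$ and $\Delta T\le1/4$, put

$$A(t)=\begin{bmatrix}1&\varepsilon\theta(t)\sqrt\lambda\\ \varepsilon\theta(t)\sqrt\lambda&\lambda\end{bmatrix},\qquad \lambda=\frac{\sigma_*}{\Delta T},\qquad \theta(t)=\sin\frac{2\pi(t-\tau/2)}{\Delta T}. \tag{22}$$

With $A^\circ=\operatorname{diag}(1,\lambda)$, we have $\frac12A^\circ\le A(t)\le\frac32A^\circ$. The values $\theta_j=\theta(j\tau)=\sin(\pi(2j-1)/m)$ satisfy $\theta_{m+1-j}=-\theta_j$, so $M_k=H_k=\operatorname{diag}(\Delta T,\sigma_*)$. We may take $\kappa=3$ and $t_*=1$, and we have $\omega\le2\varepsilon$.

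**Theorem 2.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $m\ge2$, $n\ge1$ and $n^2(\varepsilon+\Delta T)\le c_0$. Then, for (22) and either start,*

$$\delta_n^*:=\max_{\mathbf z\ne0}\frac{\|\mathbf z-E_n^{-1}E\mathbf z\|_\tau}{\|\mathbf z\|_\tau}\ge c_1\,\nu\,\frac{\varepsilon}{\sqrt{\Delta T}}\,\rho_m^{\,n-1}.$$

*Any constants for which (20) holds satisfy $\gamma_{\min}\le1$ and $\sqrt{\gamma_{\max}}\ge\delta_n^*-1$.*

*Proof.* Below, $c$ and $C$ denote positive absolute constants, and $c_0$ is taken small enough.

*Step 1: the coupling in $\mathcal F$.* The matrix $\mathcal F=\mathcal F_k$ does not depend on $k$. Put $\eta=\varepsilon\sqrt{\sigma_*\Delta T}$, so that $\tau A_j-H/m$ has zero diagonal and off-diagonal entries $\eta\theta_j/m$. Telescoping gives $\|\Phi_j\cdots\Phi_1-(\Phi^\circ)^j\|\le\eta$. Then (10) yields

$$\mathcal F_{12}=-\eta\,\big(a_m(\sigma_*)+O(\Delta T+\eta)\big),\qquad a_m(\sigma)=\frac1m\sum_{j=1}^m\theta_j(1+\sigma/m)^{-j},$$

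with an absolute implied constant. Pairing $j$ with $m+1-j$ shows that $a_m(\sigma)>0$. As $m\to\infty$, $a_m$ converges uniformly on $[1/4,8]$ to $\int_0^1e^{-\sigma t}\sin(2\pi t)\,dt>0$. By compactness, $a_m(\sigma_*)\ge c$ for all $m\ge2$. Hence $|\mathcal F_{12}|\ge c\,\varepsilon\sqrt{\Delta T}$.

*Step 2: expansion of $\mathcal T^n$.* Write $\mathcal T=\mathcal T^\circ+\mathcal W$, where $\mathcal T^\circ=\operatorname{diag}(\mathcal T_1,\mathcal T_2)$ acts separately on the two components and

$$(\mathcal W\mathbf x)_k=\sum_{i=1}^k\mathcal G^{k-i}(\mathcal F-\mathcal F^\circ)x_{i-1}.$$

By (9) and (11), the operator norms induced by $|\cdot|_D$ satisfy

$$|\mathcal T_1|_D\le\psi_m(\Delta T)\le\Delta T/2,\qquad |\mathcal T_2|_D\le\rho_m,\qquad |\mathcal W|_D\le4\varepsilon .$$

Take $x_k=(0,1)^T$ for $k\ge1$, so that $|\mathbf x|_D\le\sqrt{\hat k}$. Let $\Pi$ be the projection onto the first component, and expand $\Pi(\mathcal T^\circ+\mathcal W)^n\mathbf x$.

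The term without $\mathcal W$ vanishes. The terms with one factor $\mathcal W$ are $\Pi(\mathcal T^\circ)^j\mathcal W(\mathcal T^\circ)^{n-1-j}\mathbf x$ for $0\le j<n$. Since $\rho_m\ge1/8$, those with $j\ge1$ contribute at most $C\varepsilon\Delta T\rho_m^{n-1}\sqrt{\hat k}$. By the binomial formula, the terms with two or more factors contribute at most $Cn^2\varepsilon^2\rho_m^{n-1}\sqrt{\hat k}$. Thus, for $\mathbf y=\Pi\mathcal W(\mathcal T^\circ)^{n-1}\mathbf x$,

$$|\Pi\mathcal T^n\mathbf x-\mathbf y|_D\le Cc_0\,\varepsilon\rho_m^{n-1}\sqrt{\hat k}. \tag{23}$$

*Step 3: the main term.* Let $g=1/(1+\sigma_*)$. The operator $-\mathcal T_2/\rho_m$ is convolution with the geometric distribution $(1-g)g^{d-1}$, $d\ge1$, whose mean is at most $5$. Hence the second component of $((\mathcal T^\circ)^{n-1}\mathbf x)_k$ is $(-\rho_m)^{n-1}P_k$, where $P_k$ is the probability that a sum of $n-1$ independent variables with this distribution is less than $k$. Markov's inequality gives $P_k\ge1/2$ for $k\ge10n$. Since $n\le c_0\hat k$, for $k\ge\hat k/2$ we obtain

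$$\|y_k\|=|\mathcal F_{12}|\,\rho_m^{n-1}\sum_{i=1}^k(1+\Delta T)^{-(k-i)}P_{i-1}\ge c\,\hat k\,|\mathcal F_{12}|\,\rho_m^{n-1}.$$

The first diagonal entry of $D$ is $\Delta T/(1+\Delta T)$. Step 1 therefore gives $|\mathbf y|_D\ge c\,\varepsilon\rho_m^{n-1}\sqrt{\hat k}$. By (23), the same bound holds for $\Pi\mathcal T^n\mathbf x$, with a smaller $c$.

*Step 4: the fine grid.* We choose $\mathbf z$ so that $\mathbf e^0=\mathbf x$. For the zero start, take $z_{km}=x_k$ and all other blocks zero. For the averaged start, take $z_l=(\Phi_{km}\cdots\Phi_{l+1})^{-1}x_k$ for $l\in I_k$, and use (6).

Since $\Delta T\|A_l\|\le9$, every product of at most $m$ factors $\Phi_l^{-1}$ has norm at most $e^9$. Hence $\|\mathbf z\|_\tau\le C/\nu$ in both cases. By (21),

$$\|\mathbf z-E_n^{-1}E\mathbf z\|_\tau^2\ge e^{-18}\Delta T\sum_{k=1}^{\hat k}\|e_{k-1}^n\|^2\ge e^{-18}|\Pi\mathcal T^n\mathbf x|_D^2 .$$

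This proves the bound on $\delta_n^*$, and the triangle inequality gives the bound on $\gamma_{\max}$.

Finally, since $m\ge2$, the linear map $\mathbf z\mapsto\mathbf e^0$ has a nontrivial kernel. On that kernel $E_n^{-1}E\mathbf z=\mathbf z$, so $\gamma_{\min}\le1$. ∎

In the range of Theorem 2, and for $\varepsilon\ge\sqrt{\Delta T}$, the lower bound matches $\delta_n$ in Theorem 1(b) up to an absolute factor. The two theorems together determine how many sweeps are needed below the exponent $1/2$.

**Corollary 1.** *Fix $0<\alpha<1/2$, $t_f=1$, $K=\tau I$ and the averaged start. Consider all symmetric $A(t)$ such that, for some symmetric $A^\circ\ge I$,*

$$\tfrac12A^\circ\le A(t)\le\tfrac32A^\circ,\qquad |((A(t)-A(t'))x,y)|\le2\pi|t-t'|^\alpha\|x\|_{A^\circ}\|y\|_{A^\circ}.$$

*As $\Delta T\to0$, the least $n$ for which every member of this class satisfies (20) with $\gamma_{\max}/\gamma_{\min}\le2$ is*

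$$n=\Big(\frac12-\alpha\Big)\frac{\log(1/\Delta T)}{\log(1/\rho_m)}+O(1),$$

*uniformly in $m\ge2$. For any fixed $n$, the ratio $\gamma_{\max}/\gamma_{\min}$ is unbounded over the class as $\Delta T\to0$.*

*Proof.* Theorem 1(b) gives $\delta_n\le C\Delta T^{\alpha-1/2}(\rho_m+C\Delta T^\alpha)^{n-1}$. For $n=O(\log(1/\Delta T))$ and small $\Delta T$, this is at most $2C\Delta T^{\alpha-1/2}\rho_m^{n-1}$. Since $\delta_n\le1/6$ implies $\gamma_{\max}/\gamma_{\min}\le2$, the stated number of sweeps suffices.

Conversely, (22) with $\varepsilon=\Delta T^\alpha$ belongs to the class. For small $\Delta T$, the condition $n^2(\varepsilon+\Delta T)\le c_0$ holds for every $n$ up to the stated value. Theorem 2 then gives

$$\sqrt{\gamma_{\max}/\gamma_{\min}}\ge c_1\Delta T^{\alpha-1/2}\rho_m^{n-1}-1,$$

which proves the lower bound and the last assertion. ∎

The matrices (22) depend on $\Delta T$. The corollary is therefore a worst-case statement about the Hölder class, and it does not exclude better behavior for a particular differential operator.
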